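# Tikhonov regularization for affine complementarity problems without solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what a Tikhonov method with graded penalty weights $\alpha^{\mu_j}$ computes when the complementarity problem has no solution. The data are assumed affine and the product equations consistent, as in every classical linear complementarity problem. Let $\mu>0$ be the exponent of the first sign constraint that cannot be met. For $\mu>3/4$ all limit points minimize the violations lexicographically. For $\mu>1/2$ the limit set is finite and is approached at the rate $O(\alpha^{\min\{\mu/3,\,2\mu-1\}})$. Both thresholds and the rate are sharp. For $\mu\le 1/2$ no positive rate exponent is valid for all problems, and with rational data a coordinate of the limit can be any positive algebraic number.

## 1. Introduction

Write $E^n$ for Euclidean $n$-space and $e_1,\dots,e_n$ for its unit vectors. Given $g,h:E^n\to E^m$, the general complementarity problem asks for a point $x$ with
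$$g(x)\le 0,\qquad h(x)\le 0,\qquad \langle g(x),h(x)\rangle=0. \tag{1.1}$$
The choice $m=n$, $g(x)=-x$, $h(x)=-w(x)$ with $w(x)=Mx+q$ gives the linear complementarity problem (LCP)
$$x\ge 0,\qquad w(x)\ge 0,\qquad \langle x,w(x)\rangle=0. \tag{1.2}$$

The usual regularization replaces $w(x)$ by $w(x)+\alpha x$. Its convergence theory rests on monotonicity or the $P_0$ property; see [6], [13]. A different method was proposed in [1], and a related one in [5]. Put $N=2m$ and
$$f_i=g_ih_i,\qquad F=(f_1,\dots,f_m),\qquad \ell_i=g_i,\qquad \ell_{m+i}=h_i,\qquad \varphi_j=\max\{0,\ell_j\}.$$
Fix $x^*\in E^n$ and exponents $0\le\mu_1<\dots<\mu_N<1$. The regularized solution $x_\alpha$ is any global minimizer of
$$F_\alpha(x)=\|F(x)\|^2+\sum_{j=1}^N\alpha^{\mu_j}\varphi_j(x)+\alpha\|x-x^*\|^2. \tag{1.3}$$
When (1.1) is solvable, [1] shows that the limit points of $x_\alpha$ as $\alpha\to0$ are solutions nearest to $x^*$. It also obtains the rate $O(\sqrt\alpha)$ under smoothness and source conditions.

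Neither conclusion depends on the values or the order of the $\mu_j$. The grading expresses priorities among the constraints, and priorities matter when constraints conflict. This suggests our question: *what does the method compute, and how fast, when (1.1) has no solution?*

We take $g,h$ affine and suppose that $S_0=\{x:F(x)=0\}$ is nonempty. Set $\varphi_{N+1}(x)=\|x-x^*\|^2$ and $\mu_{N+1}=1$. The expected answer is the following.

**Definition.** Let $L_0=S_0$ and, for $j=1,\dots,N+1$,
$$v_j=\min_{L_{j-1}}\varphi_j,\qquad L_j=\{x\in L_{j-1}:\varphi_j(x)\le v_j\}.$$
The points of $L_{N+1}$ are called *lexicographic quasi-solutions*.

The set $S_0$ is a finite union of affine subspaces. By induction $L_0,\dots,L_N$ are finite unions of polyhedra and all the minima are attained. The set $L_{N+1}$ is finite.

Problem (1.1) is unsolvable exactly when $v_j>0$ for some $j\le N$. Let $p$ be the first such index and put $\mu=\mu_p$. Our assumptions are:

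**(A)** $g$ and $h$ are affine, $S_0\neq\emptyset$, problem (1.1) has no solution, and $\mu>0$.

Every unsolvable LCP satisfies (A). Indeed, $x=0$ lies in $S_0$ and meets the first $n$ constraints, so $p>n$.

Let $\Omega$ be the set of all limits of sequences $x_{\alpha_k}$ with $\alpha_k\to0$. The table summarizes our results. Its last column gives the largest $\rho>0$ for which $\operatorname{dist}(x_\alpha,\Omega)=O(\alpha^\rho)$ always holds under (A), in all dimensions.

| Range | Limit points | Exponent |
|---|---|---|
| $3/4<\mu<1$ | lexicographic quasi-solutions | $\mu/3$ |
| $3/5\le\mu\le3/4$ | finitely many projections of $x^*$, not always lexicographic | $\mu/3$ |
| $1/2<\mu\le3/5$ | as in the preceding row | $2\mu-1$ |
| $0<\mu\le1/2$ | any positive algebraic coordinate can occur, with rational data | none |

We also identify why the lexicographic order fails for $\mu\le3/4$. An additional criterion, which rewards degenerate points, enters with the weight $\alpha^{4\mu/3}$.

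The closest earlier work on unsolvable problems known to us is that of Mangasarian [8]. He regularizes an LCP by a program with equilibrium constraints and obtains a minimizer of a residual. For linear programs, sufficiently separated weights produce the lexicographic optimum [12]. Rates for penalty methods near a solution of a feasible problem are studied in [4], [9].

The proof of Theorem 2.1 uses the standard balance between a penalty and an error bound, and the bound is obtained piece by piece as in [10]. Theorem 2.3 follows the principle that higher terms of an expansion select the limit [2], [3]. The balance argument controls the minimum value only up to $O(\alpha^{4\mu/3})$, which for $\mu\le3/4$ is not small relative to the last term of (1.3). Theorem 2.2 therefore uses another argument, based on a direction of negative curvature.

We use Hoffman's bound [7]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the sum of the violations. The other facts about polyhedra can be found in [11, §§17, 19].

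## 2. Main results

Write $\omega_j=\alpha^{\mu_j}$ and $\varepsilon=\alpha^\mu$. The linear part of an affine function $\ell$ is denoted by $\ell'$, and $a^\pm=\max\{0,\pm a\}$. Positive constants $c,C$ may depend on the data and the exponents, but not on $\alpha$ or on the choice of minimizer.

Let $r$ be the largest index in $\{1,\dots,N+1\}$ with $\mu_r<4\mu/3$. Thus $r\ge p$.

**Theorem 2.1.** *Under (A) the points $x_\alpha$, $\alpha>0$, form a bounded set, and $\Omega\subset L_r$. In particular, if $\mu>3/4$, every limit point is a lexicographic quasi-solution.*

*Proof.* The space is covered by the *cells*
$$\{x:\sigma_j\ell_j(x)\ge0,\ j=1,\dots,N\},\qquad \sigma\in\{-1,1\}^N.$$
Each nonempty cell is the sum of a polytope and its recession cone. Decompose $x_\alpha=b+d$ accordingly. Then $0\le\sigma_j\ell_j(b)\le\sigma_j\ell_j(x_\alpha)$ for all $j\le N$. Hence $\|F(b)\|\le\|F(x_\alpha)\|$ and $\varphi_j(b)\le\varphi_j(x_\alpha)$. Minimality forces $\|x_\alpha-x^*\|\le\|b-x^*\|$. There are finitely many polytopes, so $x_\alpha$ is bounded.

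Put $\eta=\|F(x_\alpha)\|^{1/2}$ and $\delta_j=\varphi_j(x_\alpha)-v_j$. We claim that
$$\operatorname{dist}(x_\alpha,L_{j-1})\le C\Big(\eta+\sum_{i<j}\delta_i^+\Big),\qquad 1\le j\le N+1. \tag{2.1}$$
In each product $g_ih_i$ choose a factor whose modulus at $x_\alpha$ is at most $\eta$. Consider the linear system requiring that the chosen factors vanish and that $\ell_i\le v_i$ for $i<j$. Its solutions lie in $L_{j-1}$, and its total violation at $x_\alpha$ is at most $m\eta+\sum_{i<j}\delta_i^+$.

If the system is consistent, Hoffman's bound gives (2.1). If it is not, its total violation has a positive minimum on $E^n$, and (2.1) follows from boundedness. Only finitely many systems occur, so the claim holds.

The function $\varphi_j$ is Lipschitz on bounded sets and is at least $v_j$ on $L_{j-1}$. Also $v_j=0$ for $j<p$. Therefore
$$\delta_j^-=0\quad(j<p),\qquad \delta_j^-\le C\Big(\eta+\sum_{i<j}\delta_i^+\Big)\quad(j\ge p). \tag{2.2}$$
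Comparing $x_\alpha$ with a point of $L_{N+1}$ gives, for $\alpha\le 1$,
$$\eta^4+\sum_{j=1}^{N+1}\omega_j\delta_j^+\le\sum_{j=p}^{N+1}\omega_j\delta_j^-\le C\varepsilon\eta+C\sum_{i=1}^N\omega_{i+1}\delta_i^+.$$
Since $\omega_{i+1}=o(\omega_i)$, for small $\alpha$ we obtain $\eta^4+\frac12\sum_j\omega_j\delta_j^+\le C\varepsilon\eta$. Thus $\eta=O(\varepsilon^{1/3})$ and, using (2.2) again,
$$\|F(x_\alpha)\|=O(\varepsilon^{2/3}),\qquad \omega_j|\delta_j|=O(\varepsilon^{4/3})\ \text{ for all }j,\qquad \omega_j\delta_j^-=o(\varepsilon^{4/3})\ \text{ for }j\ne p. \tag{2.3}$$
So $F(x_\alpha)\to0$ and $\delta_j\to0$ for $j\le r$, which means $\Omega\subset L_r$. If $\mu>3/4$, then $r=N+1$. ∎

For $y\in S_0$ let $D(y)=\{i:g_i(y)=h_i(y)=0\}$ be the set of degenerate indices.

**Lemma 2.1.** *Let (A) hold.*

*(i) For all small $\alpha$ we have $\varphi_j(x_\alpha)=0$ for $j<p$.*

*(ii) If $\alpha_k\to0$ and $x^k=x_{\alpha_k}\to\bar x$, then $f_i(x^k)=O(\alpha_k^\mu)$ for $i\notin D(\bar x)$.*

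*Proof.* By boundedness, it suffices to show that every sequence as in (ii) has a subsequence on which both conclusions hold. They are obvious when $x^k=\bar x$, since $\bar x\in L_p$. So we may suppose that $x^k\ne\bar x$ and that all $x^k$ lie in one cell, with signs $\sigma_j$. We write $D=D(\bar x)$ and mostly omit the index $k$.

The vectors $x^k-\bar x$ lie in the finitely generated cone
$$\{d:\sigma_j\ell_j'(d)\ge0\text{ whenever }\ell_j(\bar x)=0\}.$$
By Carathéodory's theorem we have, along a subsequence, $x^k=\bar x+Rz$. Here $R$ is a fixed matrix whose columns are linearly independent vectors of the cone, and all coordinates of $z=z^k$ are positive. Put $t=\max_lz_l$, so that $t\asymp\|x^k-\bar x\|\to0$.

For every small $z\ge0$ the point $\bar x+Rz$ lies in the cell, on which each $|\ell_j|$ and each $\varphi_j$, $j\le N$, is affine. Hence
$$\Phi(z):=F_\alpha(\bar x+Rz)-F_\alpha(\bar x)=Q(z)+H(z)+\sum_l\kappa_lz_l+\alpha\|Rz\|^2,$$
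$$Q=\sum_{i\in D}a_i^2b_i^2,\qquad H=\sum_{i\notin D}a_i^2b_i^2,\qquad \kappa_l=\sum_{j=1}^{N+1}\gamma_{lj}\omega_j,$$
where $a_i,b_i$ are $|g_i|,|h_i|$ in a suitable order. These terms have the following properties.

- Every $a_i$, and every $b_i$ with $i\in D$, is a linear form in $z$ with nonnegative coefficients.
- For $i\notin D$ the function $b_i$ is affine and $b_i(0)>0$.
- The $\gamma_{lj}$ are constants. For $j<p$ we have $\varphi_j(\bar x+Rz)=\sum_l\gamma_{lj}z_l$, so $\gamma_{lj}\ge0$. Consequently $\kappa_l\ge-C\varepsilon$.

Since $z^k$ is an interior minimizer,
$$\nabla\Phi(z^k)=0,\qquad \nabla^2\Phi(z^k)\text{ is positive semidefinite}. \tag{2.4}$$

Let $J$ be the set of $l$ such that $z_l$ occurs in some $a_i$ with $i\notin D$. Put $\tau=\max_{l\in J}z_l$, with $\tau=0$ if $J$ is empty. Differentiation gives
$$\partial_lQ\ge0,\qquad \partial_lH\ge cz_l-C\tau^2\ \ (l\in J),\qquad |\partial_lH|\le C\tau^2\ \ (l\notin J).$$
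Apply $\partial_l\Phi=0$ to an index attaining $\tau$. This gives $c\tau-C\tau^2\le C\varepsilon$, and $\tau\to0$. Therefore
$$\tau=O(\varepsilon),\qquad \partial_lH=O(\varepsilon^2)\quad(l\notin J). \tag{2.5}$$
As $a_i=O(\tau)$ for $i\notin D$, this proves (ii).

For every $l$, the equation $\partial_l\Phi=0$ now gives $\partial_lQ+\kappa_l\le C\varepsilon$. Hence
$$\kappa_l\le C\varepsilon,\qquad 0\le\partial_lQ\le C\varepsilon. \tag{2.6}$$
If $\gamma_{lj}>0$ for some $j<p$, then $\kappa_l/\varepsilon\to\infty$, contrary to (2.6). So these coefficients vanish, and (i) follows. ∎

**Theorem 2.2.** *Let (A) hold with $\mu>1/2$. Every $\bar x\in\Omega$ is the orthogonal projection of $x^*$ onto*
$$A(\bar x)=\{x:\ell_j(x)=0\text{ for all }j\text{ with }\ell_j(\bar x)=0\}.$$
*In particular $\Omega$ is finite, and its points are rational if $g,h,x^*$ are rational. Moreover,*
$$\operatorname{dist}(x_\alpha,\Omega)=O(\alpha^\rho),\qquad \rho=\min\{\mu/3,\ 2\mu-1\}.$$

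*Proof.* Let $x^k\to\bar x$ and let $d$ be parallel to $A(\bar x)$. Each $\ell_j$ that vanishes at $\bar x$ is constant in the direction $d$, and the others keep their signs near $\bar x$. So $F_\alpha$ is differentiable at $x^k$ along $d$, with derivative zero.

By Lemma 2.1(ii), the term $\|F\|^2$ contributes $O(\varepsilon^2)=o(\alpha)$ to this derivative. Thus
$$\sum_{j:\ \ell_j(\bar x)>0}\alpha^{\mu_j}\ell_j'(d)+2\alpha\langle\bar x-x^*,d\rangle=o(\alpha).$$
The exponents on the left are distinct and at most $1$, so every coefficient vanishes. In particular $\langle\bar x-x^*,d\rangle=0$. This proves the first assertion.

Suppose that the rate fails. Then some sequence $x^k\to\bar x\in\Omega$ has $t/\alpha^\rho\to\infty$, in the notation of the preceding proof. This means
$$\varepsilon=o(t^3),\qquad \varepsilon^2=o(\alpha t). \tag{2.7}$$
Pass to a subsequence on which every $z_l/t$ converges, and let $T$ be the set of $l$ with positive limit. For an index set $X$, let $z_X$ denote $z$ with the coordinates outside $X$ replaced by zero. Then $z-z_T=o(t)$. By (2.5) and (2.7), $T\cap J=\emptyset$.

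We first bound the degenerate products from below. Multiply $\partial_l\Phi=0$ by $z_l$ and sum over $T$. Since $\langle Rz,Rz_T\rangle\ge ct^2$, we get
$$\sum_{l\in T}\kappa_lz_l\le C\varepsilon^2t-c\alpha t^2<0.$$
Along a subsequence, $\kappa_l<0$ for one fixed $l\in T$. The first nonzero coefficient $\gamma_{lj}$ is then negative, so $\kappa_l\le-c\alpha$. Using $\partial_l\Phi=0$ once more, we find for this $l$
$$\partial_lQ\ge c\alpha-C(\varepsilon^2+\alpha t)\ge c\alpha/2. \tag{2.8}$$

For no $i\in D$ do both $a_i$ and $b_i$ contain variables indexed by $T$. Otherwise some partial derivative of $Q$ would be at least $ct^3$, contrary to (2.6) and (2.7).

Let $I$ consist of the $i\in D$ for which one factor contains such a variable, and call that factor $b_i$. For $i\in I$ we have $b_i(z)\asymp t$ and $a_i(z)=o(t)$. By (2.8), $I\ne\emptyset$. Put $s=\max_{i\in I}a_i(z)$. For $l\in T$,
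$$\partial_lQ=\sum_{i\in I}2a_i^2b_i\,\partial_lb_i\le Cs^2t.$$
Together with (2.8) and $\varepsilon^2=o(\alpha)$, this yields
$$s=o(t),\qquad \alpha=o(s^2),\qquad \varepsilon=o(s). \tag{2.9}$$

We now choose a direction that stretches the large factors and shrinks the small ones. Let $U$ be the set of $l\notin J$ such that $z_l$ occurs in some $a_i$ with $i\in I$. Then $U\cap T=\emptyset$ and $z_U=O(s)$. Put
$$u=z_T-z_U.$$
For affine $a,b$, the second derivative of $a^2b^2$ along $u$ is
$$2\big(a'(u)\,b+a\,b'(u)\big)^2+4ab\,a'(u)\,b'(u). \tag{2.10}$$
There are three cases.

- Let $i\in I$. Then $a_i'(u)=-a_i(z)+O(\tau)=-a_i(z)+o(s)$ and $b_i'(u)=b_i(z)+o(t)$. So (2.10) equals $-4a_i^2b_i^2+o(s^2t^2)$.
- Let $i\in D\setminus I$. Then $a_i,b_i=o(t)$ and $a_i'(u),b_i'(u)=O(s)$. So (2.10) is $o(s^2t^2)$.
- Let $i\notin D$. Then $a_i'(u)=0$, because $u_J=0$. So (2.10) is $O(\varepsilon^2t^2)=o(s^2t^2)$.

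The remaining terms of $\Phi$ contribute $2\alpha\|Ru\|^2=O(\alpha t^2)$, which is $o(s^2t^2)$ by (2.9). Altogether,
$$\langle\nabla^2\Phi(z)u,u\rangle\le-cs^2t^2+o(s^2t^2)<0$$
for large $k$. This contradicts (2.4). ∎

Next we describe the criterion that acts after $\varphi_r$ when $\mu\le3/4$. Let $B(d)=(g_i'(d)h_i'(d))_{i=1}^m$, so that $F(y+d)=F'(y)d+B(d)$ for $y\in S_0$. For $y\in L_r$ define
$$K(y)=\{d:\ F'(y)d=0,\ \ \ell_j'(d)\le0\text{ for all }j<p\text{ with }\ell_j(y)=0\},$$
$$\Gamma(y)=\sup_{d\in K(y)}\big\{-\ell_p'(d)-\|B(d)\|^2\big\}\ge0.$$

**Theorem 2.3.** *Let (A) hold with $\mu\le3/4$. Put $\theta=1$ if $\mu_{r+1}=4\mu/3$, and $\theta=0$ otherwise. Then $\Gamma$ is finite on $L_r$, and $\Gamma(y)=0$ whenever $D(y)=\emptyset$. Every point of $\Omega$ minimizes $\theta\varphi_{r+1}-\Gamma$ over $L_r$.*

*Proof.* Let $V=\sum_{j\le r}\omega_jv_j$. Fix $y\in L_r$ and $d\in K(y)$. For small $\alpha$, at the point $y+\varepsilon^{1/3}d$ we have $\varphi_j=0$ for $j<p$ and $\varphi_p=\ell_p$. For $j>p$ the value of $\varphi_j$ there is $\varphi_j(y)+O(\varepsilon^{1/3})$. Therefore
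$$\min F_\alpha\le V+\varepsilon^{4/3}\big(\|B(d)\|^2+\ell_p'(d)+\theta\varphi_{r+1}(y)+o(1)\big). \tag{2.11}$$
By (2.3), $\min F_\alpha\ge V-C\varepsilon^{4/3}$. So $\Gamma(y)$ is finite.

If $D(y)=\emptyset$, then $F'(y)d=0$ implies $B(d)=0$. Thus $y+\lambda d\in L_{p-1}$ for $d\in K(y)$ and small $\lambda>0$. Since $y$ minimizes $\varphi_p$ on $L_{p-1}$, we get $\ell_p'(d)\ge0$. Hence $\Gamma(y)=0$.

Now let $x^k\to\bar x$. Lemma 2.1 gives $F'(\bar x)(x^k-\bar x)=O(\varepsilon)$. It also shows that $x^k-\bar x$ satisfies the inequalities defining $K(\bar x)$. By Hoffman's bound, $x^k-\bar x=d^k+O(\varepsilon)$ with $d^k\in K(\bar x)$. Then $F(x^k)=B(d^k)+O(\varepsilon)$, and by (2.3)
$$\|F(x^k)\|^2+\varepsilon\delta_p=\|B(d^k)\|^2+\varepsilon\ell_p'(d^k)+O(\varepsilon^{5/3})\ge-\varepsilon^{4/3}\big(\Gamma(\bar x)+o(1)\big).$$
The last step applies the definition of $\Gamma$ to $\varepsilon^{-1/3}d^k$. Adding the other terms of $F_\alpha$ and using the last estimate in (2.3), we obtain
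$$F_\alpha(x^k)\ge V+\varepsilon^{4/3}\big(\theta\varphi_{r+1}(\bar x)-\Gamma(\bar x)+o(1)\big).$$
Compare this with (2.11), let $k\to\infty$, and take the infimum over $d\in K(y)$. ∎

**Theorem 2.4.** *(i) Let $m=n\ge3$ and fix the exponents. The relation $\operatorname{dist}(x_\alpha,L_{N+1})\to0$ holds for every $x^*$ and every unsolvable affine problem with $S_0\neq\emptyset$ if and only if $\mu_1>3/4$. It holds for every $x^*$ and every unsolvable LCP if and only if $\mu_{n+1}>3/4$.*

*(ii) There is an unsolvable LCP with $n=4$, $p=5$ and $x^*=0$ such that $\|x_\alpha\|\asymp\alpha^{\min\{\mu/3,\,2\mu-1\}}$ whenever $\mu>1/2$.*

*Proof.* (i) Sufficiency follows from Theorem 2.1. For necessity take $x^*=0$ and
$$w(x)=(4x_2-1,\ 1+x_2-x_3,\ 1-x_3,\ 1,\dots,1).$$
Use $(g,h)=(-w,-x)$ for the first assertion and $(g,h)=(-x,-w)$ for the second. In both cases $S_0=\{0,e_3,-e_2\}$. We have $p=1$ and $p=n+1$, respectively, and
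$$L_p=\dots=L_N=\{0,e_3\},\qquad L_{N+1}=\{0\}.$$
The functions $\varphi_j$ with $p<j\le N$ vanish at $0$ and $e_3$.

Since $D(0)=\emptyset$, we have $\Gamma(0)=0$. The direction $e_2\in K(e_3)$ gives $\Gamma(e_3)\ge4-1=3$, while $\theta\varphi_{r+1}(e_3)\le1$. By Theorem 2.3, $\Omega=\{e_3\}$ whenever $0<\mu\le3/4$.

It remains to consider $p=1$ and $\mu_1=0$. Then $\varphi_1(x_\alpha)\le F_\alpha(e_3+e_2/4)\to1/256$, whereas $\varphi_1(0)=1$. So $x_\alpha$ again stays away from $0$.

(ii) Take
$$w(x)=(x_2+x_4-1,\ 1-x_3,\ x_2,\ x_4).$$
Then $S_0$ is the $x_3$-axis and $p=5$. Put $\chi(y)=y^2+(1-y)^2\ge1/2$. The functional $F_\alpha$ is bounded below by the coercive function
$$\widetilde F_\alpha(x)=x_1^2w_1(x)^2+x_2^2\chi(x_3)+x_4^4+\varepsilon(1-x_2-x_4)+\alpha\|x\|^2.$$
Every minimizer of $\widetilde F_\alpha$ satisfies
$$x_1=0,\qquad x_2=\frac{\varepsilon}{2(\chi(x_3)+\alpha)},\qquad x_3=\frac{x_2^2}{\alpha+2x_2^2},\qquad 4x_4^3+2\alpha x_4=\varepsilon.$$
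For small $\alpha$ such a point has $x\ge0$, $w_1<0$ and $w_2,w_3,w_4\ge0$. So $F_\alpha=\widetilde F_\alpha$ there, and the two functions have the same minimizers. For $\mu>1/2$ the equations give
$$x_2\sim\tfrac12\alpha^\mu,\qquad x_3\sim\tfrac14\alpha^{2\mu-1},\qquad x_4\sim4^{-1/3}\alpha^{\mu/3}.\qquad ∎$$

The last theorem shows that the rationality and the rate in Theorem 2.2 are both lost when $\mu\le1/2$.

**Theorem 2.5.** *Let $0<\mu\le1/2$, let $\xi$ be a positive real algebraic number, and let $\nu$ be an odd positive integer. There is an unsolvable LCP, of some dimension, with rational $M,q,x^*$, strictly lower triangular $M$ and $p=N$, that has the following property. For every choice of exponents with $\mu_N=\mu$, the points $x_\alpha$ converge to a point $\bar x$ with $\bar x_1=\xi$, and*
$$\|x_\alpha-\bar x\|\ge c\,\alpha^{1/\nu}\quad\text{for all small }\alpha.$$

*Proof.* Let $P\in\mathbb Q[y]$ be the minimal polynomial of $\xi$, with its sign chosen so that $P'(\xi)>0$. Fix a rational $\beta$ larger than $|\operatorname{Im}\zeta|$ for every complex root $\zeta$ of $P$. For real $t$ put
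$$\pi_t(y)=\frac1{(y-t)^2+\beta^2}.$$
A real rational function $f$ without poles at the roots of $P$ has a residue class $[f]$ in the finite-dimensional space $\mathcal V=\mathbb R[y]/(P^{\nu+1})$.

We claim that the classes $[\pi_t']$, $t\in\mathbb Q\setminus\{\xi\}$, generate $\mathcal V$ as a convex cone. Otherwise some nonzero linear functional $\Lambda$ is nonnegative on all of them. By Hermite interpolation,
$$\Lambda[f]=\sum_\zeta\sum_{j=0}^{\nu}\Lambda_{\zeta j}f^{(j)}(\zeta)$$
with complex coefficients $\Lambda_{\zeta j}$. Consider the rational function
$$\psi(t)=\Lambda[\pi_t]=\sum_{\zeta,j}\Lambda_{\zeta j}\,\pi_0^{(j)}(\zeta-t).$$
It is real and smooth on $\mathbb R$, and $\psi'(t)=-\Lambda[\pi_t']\le0$ by density. It tends to $0$ at both $\pm\infty$, so $\psi\equiv0$.

By the choice of $\beta$, the points $\zeta+\mathrm i\beta$ lie in the upper half-plane and the points $\zeta-\mathrm i\beta$ in the lower. Hence $t=\zeta+\mathrm i\beta$ is a pole only of the terms belonging to $\zeta$, and these poles have the distinct orders $j+1$. So all $\Lambda_{\zeta j}$ vanish. This contradiction proves the claim.

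Put $\lambda_0=0$ if $\mu<1/2$, and $\lambda_0=1$ if $\mu=1/2$. By the claim, $[2\lambda_0y-P^\nu]$ is a finite nonnegative combination of the classes $[\pi_t']$. The coefficients solve a rational linear system, so they can be taken rational. Every positive rational is a sum of rational squares. Allowing repeated points $t_i\in\mathbb Q\setminus\{\xi\}$, we therefore have
$$[2\lambda_0y-P^\nu]=\sum_{i=1}^k\gamma_i^2[\pi_{t_i}'],\qquad 0<\gamma_i\in\mathbb Q.$$
Define
$$G_\alpha(y)=\sum_{i=1}^k\frac{\gamma_i^2}{(y-t_i)^2+\beta^2+\alpha},\qquad W(y)=\lambda_0y^2-G_0(y).$$
Then, near $\xi$,
$$W'(y)=P(y)^\nu\big(1+O(y-\xi)\big). \tag{2.12}$$
Choose rationals $0<a<\xi<b$ so close to $\xi$ that $[a,b]$ contains no $t_i$ and $\xi$ is the only minimizer of $W$ on $[a,b]$.

The LCP has $3k+4$ variables, ordered and paired as follows, where $1\le i\le k$.

| Variable | Component of $w$ |
|---|---|
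| $y$ | $0$ |
| $s_i$ | $\operatorname{sign}(\xi-t_i)\,(y-t_i)$ |
| $u_i$ | $s_i$ |
| $z_i$ | $u_i-\beta$ |
| $z_{k+1}$ | $y-a$ |
| $z_{k+2}$ | $b-y$ |
| $z_{k+3}$ | $2\sum_i\gamma_is_i-1$ |

Its matrix is strictly lower triangular. Let $x^*$ have $s_i$-coordinates $\gamma_i$ and all other coordinates zero.

Let $\bar x$ be the point with $y=\xi$, $s=0$, $u_i=\beta$, $z=0$. It lies in $S_0$ and meets the first $N-1$ sign constraints. Every point with these two properties has $u_i>0$, hence $s=0$, and so violates the last constraint. Thus $p=N$.

By Lemma 2.1(i), $x_\alpha$ meets the first $N-1$ constraints for small $\alpha$. Replacing $z$ by $0$ and each $u_i$ by $\beta$ preserves these constraints. It also strictly decreases $F_\alpha$, unless it changes nothing. So $x_\alpha$ has $z=0$ and $u_i=\beta$, and its coordinates $(y,s)$ minimize
$$\sum_is_i^2\big((y-t_i)^2+\beta^2\big)+\varepsilon\Big(1-2\sum_i\gamma_is_i\Big)^++\alpha y^2+\alpha\sum_i(s_i-\gamma_i)^2$$
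over $a\le y\le b$, $s\ge0$.

Fix $y$. If the positive part is replaced by its argument, the minimum in $s$ is attained at
$$s_i=\frac{(\varepsilon+\alpha)\gamma_i}{(y-t_i)^2+\beta^2+\alpha}=O(\varepsilon).$$
The argument is positive at this point, so the replacement does not change the minimum. After substitution we find that the first coordinate $y_\alpha$ of $x_\alpha$ minimizes
$$\lambda y^2-G_\alpha(y)\ \text{ on }[a,b],\qquad \lambda=\frac{\alpha}{(\varepsilon+\alpha)^2}.$$

We have $|\lambda-\lambda_0|\sim\alpha^{1-2\mu}$ if $\mu<1/2$, and $|\lambda-\lambda_0|\sim2\sqrt\alpha$ if $\mu=1/2$. So these functions converge uniformly to $W$, which gives $y_\alpha\to\xi$ and $x_\alpha\to\bar x$. Stationarity then yields
$$W'(y_\alpha)=-2(\lambda-\lambda_0)y_\alpha+O(\alpha).$$
Since $\xi>0$ and $|\lambda-\lambda_0|/\alpha\to\infty$, we have $|W'(y_\alpha)|\ge\alpha$ for small $\alpha$. By (2.12), $|y_\alpha-\xi|\ge c\,\alpha^{1/\nu}$. ∎

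**Remark 1.** The matrices in Theorems 2.4(ii) and 2.5 are $P_0$-matrices, so the $P_0$ property does not improve the exponents in the table of Section 1.

Even monotonicity does not lower the threshold $\mu=3/4$. Take
$$w(x)=(1-x_3,\ x_3-2,\ x_1-x_2+x_3+x_4,\ -x_3),\qquad x^*=e_4/2.$$
Here $\langle x,Mx\rangle=x_3^2$, $p=6$, and $L_5=\dots=L_8=\{\tau e_4:\tau\ge0\}$. On this ray $\varphi_7=\varphi_8=0$. For $\tau>0$ every $d\in K(\tau e_4)$ has $d_3=0$, so $\Gamma(\tau e_4)=0$. The direction $e_3/2$ gives $\Gamma(0)\ge7/16>\|x^*\|^2$. By Theorems 2.1 and 2.3, $x_\alpha\to e_4/2$ if $\mu_6>3/4$, and $x_\alpha\to0$ otherwise.

**Remark 2.** The results suggest choosing all exponents in $(3/4,1)$. The theorems of [1] still apply to solvable problems. Under (A), the rate exponent then exceeds $1/4$. So for small $\alpha$ the indices with $|\ell_j(x_\alpha)|\le\alpha^{1/4}$ are exactly those for which $\ell_j$ vanishes at the nearest point of $\Omega$. By Theorems 2.1 and 2.2, projecting $x^*$ onto the common zero set of these $\ell_j$ gives a lexicographic quasi-solution exactly.

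**Remark 3.** Some restriction on the data is necessary. For $n=m=1$, $g(x)=e^{-x}$, $h=0$ and $x^*=0$, we have $2x_\alpha e^{x_\alpha}=\alpha^{\mu_1-1}$, so $x_\alpha\to\infty$. We have not treated the case $S_0=\emptyset$, nor the choice among points that are tied in Theorems 2.1 and 2.3.
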